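# Unsupervised Pair Regularization of Totally Positive Feature Vectors

Claude

*Autonomous unpublished manuscript*

**Abstract:** Feature vectors that are smooth on a network are strongly correlated, and such correlation invalidates the usual guarantees for feature selection. We show that a single label-free transformation removes this difficulty for every network and every convex penalty on its edge differences. The main result is a covariance inequality for all log-concave, totally positive (MTP₂) distributions: any linear combination of $k$ features is a sum of two-feature combinations whose standard deviations total at most $Ck$ times its own. The constant $C$ is absolute. Consequently, once every pair of features has been standardized, an $\ell_1$-constrained machine competes with all $k$-sparse linear rules on $n$ features, using $O(k^2\log n)$ labels at fixed accuracy and polynomial time. The network need not be known, and there is no assumption of normality, bounded treewidth or bounded condition number. The proof compares two infimal convolutions of the potential of the distribution. The inequality fails if either log-concavity or total positivity is dropped.

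## 1. Introduction

A gene expression study typically has thousands of noisy, correlated features and a few hundred labels. Fan, Kon and Raphael [1] proposed treating each feature vector as a smooth function on a network of indices, and regularizing it before any label is consulted. They proved that a positive amount of smoothing reduces reconstruction error.

Their purpose was better classification, and here their evidence was numerical. They close by reporting that smoothing followed by feature selection did about as well as feature selection alone, although they had expected the benefits to add. This raises a basic question. If feature vectors are smooth on some network, is there an unsupervised transformation after which a standard machine provably does as well as the best rule based on a few features?

We show that there is. Let $G$ be any graph on $\{1,\dots,n\}$, and let the signal $f$ have a density proportional to

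$$\exp\Big(-\sum_q V_q(f_q)-\sum_{q\sim r}V_{qr}(f_q-f_r)\Big).\tag{1.1}$$

Here $V_q,V_{qr}:\mathbb R\to(-\infty,\infty]$ are arbitrary convex functions for which (1.1) is normalizable. This covers Tikhonov, total variation and Huber penalties, as well as hard Lipschitz and monotonicity constraints. We observe $X=f+\eta$, where the noise coordinates $\eta_q$ are independent of each other and of $f$, with log-concave densities.

**Total positivity.** Only two properties of this model are used. The density $p$ of $X$ is log-concave, and it is *totally positive* (MTP₂):

$$p(x)p(y)\le p(x\wedge y)\,p(x\vee y),$$

with minima and maxima taken coordinatewise. Our main result says that in every such distribution, multicollinearity is controlled by pairs.

**Theorem 2:** *If $X$ has a log-concave MTP₂ density, every linear combination $g$ of $k$ of its coordinates can be written as $g=\sum_j g_j$, where each $g_j$ is a linear combination of at most two of them and*

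$$\sum_j \operatorname{sd}(g_j)\le Ck\,\operatorname{sd}(g).$$

**Pair regularization.** The theorem suggests the following transformation. Alongside each standardized feature, keep the standardized residual from regressing it on each other feature. A polylogarithmic number of unlabeled vectors suffices to compute these residuals. The same transformation then serves every labeling and every convex Lipschitz loss (Theorem 4). One case is the following.

**Theorem 5:** *Suppose $X$ has a log-concave MTP₂ density and the label is a halfspace in $k$ unknown coordinates. After pair regularization, an $\ell_1$-constrained support vector machine has expected error at most $\varepsilon$ from $O(\varepsilon^{-4}k^2\log n)$ labels.*

**Prior work.** Averaging correlated features before selection was studied in [2, 3], and graph penalties for coefficients aligned with the correlations in [4]. Gene pairs have been used successfully as features in [5]. Efficient algorithms for sparse halfspaces under log-concave laws, such as [6], assume isotropy. Whitening does not reduce to that case, since it destroys sparsity.

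The closest work is by Kelner, Koehler, Meka and Rohatgi. In [7] they show that the Lasso needs $\Omega(\sqrt n)$ samples to recover a 2-sparse vector when the features form a random walk, which is an instance of (1.1). They also give an algorithm using about $kt\log^3 n$ samples for Gaussian features with a known dependency graph of treewidth $t$.

In [8] they introduce the framework used here: a dictionary of new features in which every sparse rule has small $\ell_1$ norm. They construct one for known covariances with few outlying eigenvalues. For general covariances their dictionary has size $O(n^{k-1/2})$. Their Question 2.2 asks for natural ill-conditioned families with dictionaries of size $g(k)\operatorname{poly}(n)$. Theorem 2 gives size $O(n^2)$ for the whole nonparametric family of log-concave MTP₂ laws, whose estimation is studied in [9]. There is evidence that sparse regression without structural assumptions is hard [10].

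For Gaussians, total positivity means that the inverse covariance has nonpositive off-diagonal entries [11]. This was used in [12] to regress one feature on the others without condition number bounds. The sign property fails in our class (Section 3), and this is the main obstacle. We work instead with pointwise curvature and infimal convolution. Differentiating an exponential integral along such a convolution is a familiar device [13]. To our knowledge the resulting comparison, Theorem 1, is new, as is Theorem 2.

Section 2 proves the comparison on Euclidean space. Section 3 applies it to feature vectors on networks, and Section 4 adds class means and batch effects. Section 5 proves the learning theorem, and Section 6 applies it to classification.

## 2. A curvature comparison on $\mathbb R^k$

A density is *isotropic* if it has mean zero and identity covariance. Marginals of log-concave densities are log-concave [14]. A real log-concave variable $\xi$ with mean 0 and variance 1 satisfies [15, Section 5]

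$$\text{density}\le1,\qquad P(\xi\ge0)\ge 1/e,\qquad P(|\xi|>t)\le e^{1-t}.\tag{2.1}$$

Write $x=(x_1,x')$, and let $\nabla'$ and $\Delta'$ be the gradient and Laplacian in $x'$.

**Theorem 1:** *Let $k\ge2$, let $U:\mathbb R^k\to\mathbb R$ be convex and $C^2$, and suppose $e^{-U}$ is an isotropic probability density. If $a>0$ and*

$$a^2\,\partial_1^2U\le\Delta'U\quad\text{everywhere},\tag{2.2}$$

*then $a\le 29000\,k$.*

We smooth $U$ by different amounts along and across the first axis. For $s,t>0$ put

$$U_{s,t}(x)=\min_y\Big[U(y)+\frac{(x_1-y_1)^2}{2s}+\frac{|x'-y'|^2}{2t}\Big],\qquad F(s,t)=\int e^{-U_{s,t}}.$$

Define $U_{s,0}$ and $F(s,0)$ in the same way, with $y'=x'$ imposed and the last term omitted. All the functions $U_{s,t}$ are convex, and $F(s,0)\le F(s,t)$.

Lemma 1 shows that under (2.2), smoothing across the axis adds mass at least as effectively as much stronger smoothing along it. Lemmas 2 and 3 show that isotropy forbids this when $a\gg k$.

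**Lemma 1.** *Under (2.2), $F(1.44\,s,0)\le F(s,s/a^2)$ for every $s>0$.*

**Proof.** Let $M=\operatorname{diag}(s,t,\dots,t)$. The minimizer $y$ is determined by $x=y+M\nabla U(y)$, and $\nabla U_{s,t}(x)=\nabla U(y)=M^{-1}(x-y)$. Thus $U_{s,t}$ is $C^2$, with Hessian

$$K=H(I+MH)^{-1},\qquad H=\nabla^2U(y).$$

Differentiating the minimum in its parameters gives

$$\partial_sU_{s,t}=-\tfrac12(\partial_1U_{s,t})^2,\qquad \partial_tU_{s,t}=-\tfrac12|\nabla'U_{s,t}|^2.$$

Since $e^{-U}$ is integrable and log-concave, $U$ grows at least linearly. So does $U_{s,t}$, while its gradient grows at most linearly because $0\preceq K\preceq M^{-1}$. These bounds are locally uniform in $s,t>0$. We may therefore differentiate under the integral and integrate by parts:

$$\partial_sF=\frac12\int K_{11}\,e^{-U_{s,t}},\qquad \partial_tF=\frac12\int\sum_{j\ge2}K_{jj}\,e^{-U_{s,t}}.\tag{2.3}$$

We claim that (2.2) survives the smoothing up to a factor of 2, provided $s\ge a^2t$. Put $\tau=\sum_{j\ge2}H_{jj}\ge a^2H_{11}$ and $W=M^{1/2}HM^{1/2}$. Then $M^{1/2}KM^{1/2}=W(I+W)^{-1}$. Concavity of $u/(1+u)$ and the spectral theorem give $sK_{11}\le W_{11}/(1+W_{11})$. Hence

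$$a^2K_{11}\le\frac{a^2H_{11}}{1+sH_{11}}\le\frac{\tau}{1+s\tau/a^2}.$$

In the other direction, $W(I+W)^{-1}\succeq W/(1+\operatorname{tr}W)$, so $K\succeq H/(1+\operatorname{tr}W)$. Also $\operatorname{tr}W=sH_{11}+t\tau\le2s\tau/a^2$. Therefore

$$\sum_{j\ge2}K_{jj}\ge\frac{\tau}{1+2s\tau/a^2}\ge\frac{a^2}{2}K_{11},$$

which proves the claim.

By (2.3), $\frac{a^2}{2}\partial_sF\le\partial_tF$ on the region $s\ge a^2t>0$. Thus $F$ is nonincreasing along the path $u\mapsto(s+a^2u/2,\ s/a^2-u)$ for $0\le u\le0.88\,s/a^2$. It follows that

$$F(1.44\,s,0)\le F(1.44\,s,\ 0.12\,s/a^2)\le F(s,s/a^2).\qquad\square$$

For the next two lemmas, let $\rho\ge0$ be a random variable with $P(\rho\ge r)=e^{-r^2/2}$, so that $E\rho=\sqrt{\pi/2}$. For a continuous $\phi\ge0$, and $z$ ranging over any subspace,

$$\sup_z\ \phi(x+z)\,e^{-|z|^2/2t}\le E\sup_{|z|\le\sqrt t\rho}\phi(x+z).\tag{2.4}$$

This holds because $e^{-|z|^2/2t}=P(|z|\le\sqrt t\rho)$.

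**Lemma 2.** *For $s,t>0$, $F(s,t)\le F(s,0)\,E\exp(36k\sqrt t\,\rho)$.*

**Proof.** Let $U$ attain its minimum $u_0$ at $x_0$. We first show that

$$U\le u_0+5k\quad\text{on the ball }|x|\le1/6.\tag{2.5}$$

By convexity, $\frac12(U(x)+u_0)\ge U(\frac{x+x_0}2)$. Hence $\int e^{(U-u_0)/2}e^{-U}\le2^k$. By Markov's inequality, the complement of the closed convex set $D=\{U\le u_0+5k\}$ has probability at most $(2e^{-5/2})^k<0.17$.

If a point of the ball lay outside $D$, some halfspace $\{\langle x,v\rangle\ge1/6\}$ with $|v|=1$ would miss $D$. By (2.1), this halfspace has probability at least $1/e-1/6>0.2$. This contradiction proves (2.5).

Now let $V=U_{s,0}-u_0$. It is convex and nonnegative, and it is at most $5k$ on the ball. Fix $r>0$ and set $\theta=6r$. For $|z|\le r$ we have

$$\frac{x}{1+\theta}=\frac1{1+\theta}(x+z)+\frac{\theta}{1+\theta}\Big(-\frac z\theta\Big),$$

so $V(x/(1+\theta))\le V(x+z)+5k\theta$. Consequently

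$$\int\sup_{|z|\le r}e^{-V(x+z)}dx\le e^{5k\theta}(1+\theta)^k\int e^{-V}\le e^{36kr}\int e^{-V}.$$

Apply (2.4) with $\phi=e^{-U_{s,0}}$ and $z_1=0$, and integrate in $x$. $\square$

**Lemma 3.** *For $s=26^2$, $F(1.44\,s,0)\ge1.1\,F(s,0)$.*

**Proof.** Let $A=\int\max_{x_1}e^{-U(x_1,x')}\,dx'$. By Chebyshev's inequality, $\frac34\le\int_{|x_1|\le2}e^{-U}\le4A$. Thus $A\ge3/16$.

We claim that for all $s>0$,

$$\sqrt{2\pi s}\,A\le F(s,0)\le1+\sqrt{2\pi s}\,A.\tag{2.6}$$

For the lower bound, take $y_1$ at a minimum of $U(\cdot,x')$ in the definition of $U_{s,0}$. For the upper bound, a continuous unimodal $\phi\ge 0$ on the line satisfies

$$\int\sup_{|z|\le r}\phi(u+z)\,du=\int\phi+2r\max\phi.$$

Use this with (2.4) on each line parallel to the first axis, noting that $2\sqrt s\,E\rho=\sqrt{2\pi s}$.

For $s=26^2$ we have $\sqrt{2\pi s}\,A\ge12$. So (2.6) gives $F(1.44\,s,0)/F(s,0)\ge1.2\cdot\frac{12}{13}>1.1$. $\square$

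**Proof of Theorem 1:** Take $s=26^2$ and $t=s/a^2$, and put $\lambda=36k\sqrt t=936k/a$. The three lemmas give

$$1.1\le Ee^{\lambda\rho}=1+\lambda\int_0^\infty e^{\lambda r-r^2/2}\,dr\le1+\sqrt{2\pi}\,\lambda e^{\lambda^2/2}.$$

The right side is below $1.09$ when $\lambda\le1/30$. Hence $\lambda>1/30$, and $a<28080\,k$. $\square$

**Remark.** The order $k$ in Theorem 1 is optimal. The potential

$$U=\sum_{j\ge2}\big[(x_j+x_1/a)^{2l}+(x_j-x_1/a)^{2l}\big]+\text{const}$$

gives equality in (2.2) and has diagonal covariance. As $l\to\infty$ its law tends to the uniform law on $\{|x_j|\le1-|x_1|/a\text{ for }j\ge2\}$. The value of $a$ that equalizes the variances tends to $\sqrt{k(k+1)/6}$, and a dilation then makes the law isotropic.

## 3. Pair decomposition on networks

**Definition 1.** A random vector is *regular* if it has a log-concave MTP₂ density. A vector is *$k$-sparse* if it has at most $k$ nonzero entries. For a covariance matrix $\Sigma$ we write $\|w\|_\Sigma^2=w^T\Sigma w$.

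Log-concavity and total positivity are each preserved by products and by integrating out variables [14, 16]. If $V$ is convex, the function $e^{-V(u-v)}$ has both properties in $(u,v)$. Hence (1.1) is regular, and regularity is preserved by adding independent log-concave noise to each coordinate. It is also preserved by discarding coordinates, so the network may contain any number of unmeasured vertices.

The following lemma rests on a known factorization [17], which we include.

**Lemma 4.** *Let $H$ be positive semidefinite with nonpositive off-diagonal entries. Suppose*

$$\langle v,h\rangle^2\le\|v\|_\Sigma^2\quad\text{for all 2-sparse }v.\tag{3.1}$$

*Then $h^THh\le\operatorname{tr}(H\Sigma)$.*

**Proof.** By continuity we may assume $H$ is positive definite. Its inverse then has nonnegative entries, so $d=H^{-1}\mathbf 1$ has positive entries. Expanding the squares shows that

$$x^THx=\sum_{q<r}(-H_{qr})\,d_qd_r\Big(\frac{x_q}{d_q}-\frac{x_r}{d_r}\Big)^2+\sum_q\frac{x_q^2}{d_q}.$$

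Thus $H=\sum_jv_jv_j^T$ with each $v_j$ 2-sparse. Sum (3.1) over these vectors. $\square$

We now state the main theorem in full. Let $C_0=30000$.

**Theorem 2:** *Let $X\in\mathbb R^n$ be regular with covariance $\Sigma$, and let $w$ be supported on a set $S$ of $k$ indices. Then $w=\sum_jv_j$ for finitely many 2-sparse vectors $v_j$ supported in $S$, with*

$$\sum_j\|v_j\|_\Sigma\le C_0\,k\,\|w\|_\Sigma.\tag{3.2}$$

**Proof:** Since $X_S$ is regular, we may assume $n=k$, and we may take $k\ge2$. The matrix $\Sigma$ is invertible because $X$ has a density.

Consider the infimum of the left side of (3.2) over all decompositions. It is attained, since terms supported on the same pair can be merged. It defines a norm of $w$, whose dual unit ball is the set of $h$ satisfying (3.1). Since $\langle w,h\rangle^2\le\|w\|_\Sigma^2\;h^T\Sigma^{-1}h$, it suffices to prove that (3.1) implies

$$h^T\Sigma^{-1}h\le C_0^2k^2.\tag{3.3}$$

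Adding independent $N(0,\delta I)$ noise preserves regularity and (3.1), and replaces $\Sigma$ by $\Sigma+\delta I$. Letting $\delta\to0$ at the end, we may therefore assume that the density is $e^{-V}$ with $V$ smooth and finite. Log-concavity makes $\nabla^2V$ positive semidefinite, and total positivity makes its off-diagonal entries nonpositive. By Lemma 4,

$$h^T\nabla^2V(x)\,h\le\operatorname{tr}\big(\nabla^2V(x)\,\Sigma\big)\quad\text{for every }x.\tag{3.4}$$

Put $R^2=h^T\Sigma^{-1}h$, and choose an orthogonal matrix $O$ with $O\Sigma^{-1/2}h=Re_1$. The vector $O\Sigma^{-1/2}(X-EX)$ has an isotropic density $e^{-U}$. At corresponding points,

$$\nabla^2U=O\Sigma^{1/2}(\nabla^2V)\Sigma^{1/2}O^T.$$

So (3.4) reads $R^2\partial_1^2U\le\Delta U$. If $R>1$, this is (2.2) with $a^2=R^2-1$, and Theorem 1 gives $R\le C_0k$. If $R\le1$ there is nothing to prove. $\square$

**Remark.** Let $Y$ be any nonconstant square-integrable response, and let $R^2(Y;S)$ be its squared multiple correlation with $X_S$. Taking $h$ proportional to $\operatorname{Cov}(X_S,Y)$ in (3.3) gives

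$$R^2(Y;S)\le C_0^2\,|S|^2\max_{q,r\in S}R^2(Y;\{q,r\}).$$

So a linear signal carried by $k$ regular features is always visible in two of them.

**Both hypotheses are needed.** Let $T,\xi_1,\xi_2,\xi_3$ be independent standard normal variables.

- The vector $(\xi_1,\ \xi_2,\ \xi_1+\xi_2+\delta\xi_3)$ is log-concave, with nonnegative correlations.
- The vector $(T,\ T^3,\ T+T^3)+\delta(\xi_1,\xi_2,\xi_3)$ is MTP₂, because $\exp(-(x-\psi(t))^2/2\delta^2)$ is totally positive in $(x,t)$ whenever $\psi$ is increasing.

In both cases $w=(1,1,-1)$ has $\|w\|_\Sigma=O(\delta)$, while the $2\times2$ principal blocks of $\Sigma$ stay uniformly positive definite. The left side of (3.2) is therefore bounded below as $\delta\to0$, and no bound depending only on $k$ is possible.

**The Gaussian argument does not extend.** For a regular Gaussian vector one can apply Lemma 4 directly to $H=\Sigma^{-1}$. This gives $h^T\Sigma^{-1}h\le k$, a form of Foster's identity for electrical networks. For general regular vectors, $\Sigma^{-1}$ need not be a sum of 2-sparse squares at all.

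To see this, let $\zeta$ be uniform on $\{0\le\zeta_1\le\zeta_j\le\zeta_4\le1,\ j=2,3\}$. The vector $(T,T+\zeta_1,\dots,T+\zeta_4)$, indexed by $0,\dots,4$, has a density of the form (1.1). By the covariance formula for uniform order statistics,

$$\operatorname{Cov}(\zeta_1,\ \zeta_2+\zeta_3,\ \zeta_4)=\frac1{150}\begin{pmatrix}4&5&1\\5&20&5\\1&5&4\end{pmatrix},$$

and $\zeta_2-\zeta_3$ is uncorrelated with these three variables. Hence the inverse covariance $\Theta$ of the five-dimensional vector has $\Theta_{14}=5$ and $\mathbf 1^T\Theta\mathbf 1=1$. It follows that $\operatorname{tr}\Theta-\sum_{q\ne r}|\Theta_{qr}|\le1-20<0$. For a sum of 2-sparse squares this quantity is nonnegative.

## 4. Class means and batch effects

Samples from different classes or laboratories may have different mean profiles, and the pooled distribution is then usually not regular. We can allow arbitrary mean profiles by using slightly larger groups of features.

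**Definition 2.** A vector $X$ is *$b$-regular* if $X=Z+\mu_J$, where $Z$ is regular and centered, $\mu_1,\dots,\mu_b\in\mathbb R^n$ are arbitrary, and $J\in\{1,\dots,b\}$ is independent of $Z$. We put $p_0=\min_iP(J=i)$ and assume $p_0>0$.

The group $J$ need not be observed, and $b=1$ is the regular case. A *$k$-sparse rule* is a function $g(x)=c+\langle w,x\rangle$ with $w$ $k$-sparse. Its norm is given by $\|g\|^2=Eg(X)^2$.

**Theorem 3:** *If $X$ is $b$-regular, every $k$-sparse rule $g$ is a convex combination of $2b$-sparse rules of norm at most $C_0k\|g\|$.*

**Proof:** We may assume $w\ne0$. Let $\Sigma=\operatorname{Cov}Z$ and $\gamma_i=c+\langle w,\mu_i\rangle$. Then $g(X)=\langle w,Z\rangle+\gamma_J$, and $\|g\|^2=\|w\|_\Sigma^2+E\gamma_J^2$.

Rescaling the terms in Theorem 2, write $w=\sum_j\pi_ju_j$. Here $\pi$ is a probability vector, each $u_j$ is 2-sparse, and $\|u_j\|_\Sigma\le C_0k\|w\|_\Sigma$. Consider the polytope of probability vectors $\pi'$ satisfying

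$$\sum_j\pi_j'\langle u_j,\mu_i-\mu_1\rangle=\langle w,\mu_i-\mu_1\rangle\qquad(i=2,\dots,b).$$

It contains $\pi$. It is cut from the nonnegative orthant by $b$ equations, so each of its vertices has at most $b$ nonzero entries.

For a vertex $\pi'$, put $v=\sum_j\pi'_ju_j$ and $g_v(x)=c+\langle w-v,\mu_1\rangle+\langle v,x\rangle$. This rule is $2b$-sparse, and $g_v(X)=\langle v,Z\rangle+\gamma_J$. Hence

$$\|g_v\|^2=\|v\|_\Sigma^2+E\gamma_J^2\le C_0^2k^2\|g\|^2.$$

Writing $\pi$ as a convex combination of vertices writes $g$ as the same combination of the rules $g_v$. $\square$

## 5. The unsupervised regularization theorem

**Definition 3.** Let $n\ge2b$, and take $m_0$ independent unlabeled copies of $X$. For each set $Q$ of $2b$ indices, apply Gram–Schmidt to the functions $1$ and $x_q$ $(q\in Q)$, using the empirical inner product of this sample. The *regularized feature vector* $\Phi(x)$ lists all the resulting functions.

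There are at most $(2b+1)n^{2b}$ of them. For $b=1$ they are the constant, standardized features, and standardized residuals of one feature on another. We call this case *pair regularization*.

Let $\ell(t,y)\ge0$ be a loss that is convex and 1-Lipschitz in $t$, such as the hinge, logistic or absolute loss. Let the label $Y$ have any joint distribution with $X$ for which $E\ell(0,Y)<\infty$, and put $L(g)=E\ell(g(X),Y)$. Given $m$ further independent examples $(X^{(i)},Y^{(i)})$ and parameters $k,B$, define $\hat g=\langle\hat\theta,\Phi\rangle$ by

$$\hat\theta\in\arg\min_{\|\theta\|_1\le\Lambda}\ \frac1m\sum_{i=1}^m\ell\big(\langle\theta,\Phi(X^{(i)})\rangle,Y^{(i)}\big),\qquad\Lambda=C_0\sqrt{4b+2}\;kB.\tag{5.1}$$

For fixed $b$ this is a convex program of polynomial size. For the hinge loss it is a linear program.

In the rest of the paper, $C$ and $c$ denote positive constants depending only on $b$ and $p_0$. They are absolute when $b=1$.

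**Theorem 4:** *Let $X$ be $b$-regular, let $0<\delta<1/2$, and let $m_0\ge C\log^3(n/\delta)$. With probability at least $1-\delta$ over the unlabeled sample, the following holds simultaneously for all such labels and losses, all $k\ge1$, all $B>0$ and all $m\ge\log n$:*

$$E\,L(\hat g)\le\inf\{L(g):\ g\text{ is }k\text{-sparse},\ \|g\|\le B\}+CB\sqrt{\frac{k^2\log n}{m}}.$$

*The expectation is over the labeled sample.*

Note that $B$ bounds the size of the predictions of $g$. Its coefficients may be arbitrarily large.

**Proof:** Any affine rule with $\|g\|\le1$ has the form $\langle w,Z\rangle+\gamma_J$, where the first term has variance at most 1 and $|\gamma_J|\le p_0^{-1/2}$. By (2.1),

$$P(|g(X)|>t)\le Ce^{-t}.\tag{5.2}$$

We first consider the unlabeled sample. Fix $Q$, put $d=2b+1$, and choose a basis $\varphi_1,\dots,\varphi_d$ of the rules supported on $Q$ that is orthonormal for $\|\cdot\|$. By (5.2), each product satisfies $P(|\varphi_i\varphi_j|>t)\le Ce^{-\sqrt t}$.

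Truncate the product at $t=m_0^{2/3}$. This changes some sample value with probability at most $Cm_0\exp(-m_0^{1/3})$. It changes the expectation by less than $1/(4d)$ once $m_0\ge C$. The truncated variable has variance at most $C$, so Bernstein's inequality [18] applies. It shows that the empirical mean of $\varphi_i\varphi_j$ is within $1/(2d)$ of its expectation, except with probability $C\exp(-cm_0^{1/3})$.

Take a union bound over $i,j,Q$. With probability at least $1-\delta$, the empirical norm $\|\cdot\|_{\rm emp}$ satisfies

$$\tfrac12\|g\|^2\le\|g\|_{\rm emp}^2\le2\|g\|^2\quad\text{for all }2b\text{-sparse rules }g.\tag{5.3}$$

Fix an unlabeled sample for which (5.3) holds. Then every coordinate of $\Phi$ has $\|\Phi_j\|\le\sqrt2$. Also, every $2b$-sparse rule $g$ equals $\langle\theta,\Phi\rangle$ for some $\theta$ with

$$\|\theta\|_1\le\sqrt d\,\|g\|_{\rm emp}\le\sqrt{2d}\,\|g\|.$$

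By Theorem 3, every $k$-sparse rule of norm at most $B$ is therefore feasible in (5.1).

We now turn to the labeled sample. Let $g$ be any feasible rule, and let $\epsilon_i$ be independent random signs. Symmetrization and the contraction principle [19] give

$$E\,L(\hat g)-L(g)\le2\Lambda\,E\max_j\Big|\frac1m\sum_{i=1}^m\epsilon_i\Phi_j(X^{(i)})\Big|.$$

By (5.2), the summands are centered and uniformly subexponential. There are at most $dn^{2b}$ indices $j$. Bernstein's inequality and a union bound show that the expected maximum is at most

$$C\Big(\sqrt{\frac{\log n}m}+\frac{\log n}m\Big).$$

Since $m\ge\log n$, the theorem follows. $\square$

## 6. Application: classification from a few features

Suppose the class of a tissue sample is determined, apart from a fraction of exceptions, by a linear threshold in $k$ unknown genes. We make no margin assumption, and the exceptions may depend on $X$ in any way.

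**Theorem 5:** *Let $X$ be regular and $Y\in\{-1,1\}$. Suppose some nonzero $k$-sparse rule $g$ has $P(Yg(X)\le0)\le\nu\le1$. For $m\ge\log n$, set*

$$\gamma=\nu\log(e/\nu)+\sqrt{k^2\log n/m},$$

*with the first term read as 0 when $\nu=0$. Let $\hat g$ solve (5.1) with $b=1$, the hinge loss, and $B=\gamma^{-1/2}$. On the event of Theorem 4,*

$$E\,P\big(Y\hat g(X)\le0\big)\le C\sqrt\gamma.$$

*In particular, when $\nu=0$, $O(\varepsilon^{-4}k^2\log n)$ labels give expected error at most $\varepsilon$.*

**Proof:** Normalize $\|g\|=1$. The degree-one case of the Carbery–Wright inequality [20] states that $P(|g(X)|\le t)\le Ct$ for every such affine function of a log-concave vector. By (5.2), any event $D$ of probability at most $\nu$ has $E[|g(X)|1_D]\le C\nu\log(e/\nu)$. Pointwise,

$$(1-BYg)_+\le1\{|g|\le1/B\}+(1+B|g|)\,1\{Yg\le0\}.$$

Hence $L(Bg)\le C/B+\nu+CB\nu\log(e/\nu)$. The hinge loss dominates the classification error. So Theorem 4 bounds the expected error by $C/B+\nu+CB\gamma\le C\sqrt\gamma$. $\square$

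**Expression arrays.** Two tumor classes with arbitrary mean profiles and a common regular fluctuation form the case $b=2$ of Theorem 4. All the results are unchanged if each coordinate is multiplied by its own nonzero constant. They therefore allow probe-dependent gains. They also allow inhibitory interactions, provided that changing the signs of some genes makes every interaction attractive.

Averaging alone cannot give such a guarantee. Suppose two genes lie in one cluster, the law of $X$ is invariant under exchanging them, and $Y$ records which is more highly expressed. Then the vector of cluster averages is independent of $Y$, although $Y$ is a 2-sparse halfspace. Pair regularization retains the local differences that averaging discards.

**Limitations.** We have not determined the best power of $k$ in (3.2). Independent standard normal features with $w=(1,\dots,1)$ require a factor of at least $\sqrt{k/2}$, so the best order lies between $\sqrt k$ and $k$. Since Theorem 1 is sharp, any improvement must use more than the single pointwise inequality (3.4). Our bounds concern prediction and do not assert recovery of the relevant genes. The constants have not been optimized, and we report no numerical experiments.
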